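# The backward change of variable formula in law for pure-jump time-changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M=W_\Lambda$ be a Brownian motion run on an independent clock. A square-integrable integral w.r.t. $W$ can be rewritten as an integral w.r.t. $M$ only if its integrand is constant on the intervals that $\Lambda$ jumps over. We ask what is possible when only the law of the integral has to be preserved. Integrands are square-integrable and may depend on the whole path of $\Lambda$. For a pure-jump time-change with $n$ jumps, the smallest error in the Wasserstein distance $\mathcal W_1$, in the worst case over centred laws of variance one, equals up to absolute constants
$$n^{1/4}\exp\Big(-(n/8)^{1/2}-\tfrac34\,\zeta\,(n/8)^{1/6}\Big),$$
where $-\zeta=-2.338\ldots$ is the largest zero of the Airy function. For a fixed law the factor $n^{1/4}$ improves to $n^{1/12}$, and this is the exact order when the support has an isolated endpoint. If a pure-jump time-change has an infinite increasing sequence of jump times, then a non-degenerate centred law of finite variance is reproduced exactly if and only if both of its tails are at least Gaussian.

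## 1 Introduction

A *time-change* replaces calendar time by a random clock. It is a standard way of putting stochastic volatility and jumps into a model; see, e.g., [Jac79, Kob11] for the associated calculus. We consider the *time-changed Brownian motion* $M_t=W_{\Lambda_t}$, $0\le t\le T$, where the increasing process $\Lambda$ is independent of $W$ and may jump.

Di Nunno, Haferkorn, Khedher and Vanmaele [DHKV24] give two change of variable formulas for time-changes with finitely many jumps. The forward formula turns an integral w.r.t. $M$ into one w.r.t. $W$. The backward formula [DHKV24, Theorem 3.4] reads
$$\int_0^{\Lambda_T}\tilde\nu_r\,dW_r=\int_0^T\tilde\nu_{\Lambda_t}\,dM_t ,$$
in a filtration that knows the whole path of $\Lambda$. It requires $\tilde\nu$ to be constant on every interval $[\Lambda_{t-},\Lambda_t]$. By the Itô isometry, no other square-integrable integrand on the right can remove this restriction.

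The formulas were designed for utility maximisation, and expected utility depends on terminal wealth only through its law. This suggests the following question. *Given an arbitrary square-integrable $\tilde\nu$, is there a square-integrable $\nu$ such that*
$$\int_0^{\Lambda_T}\tilde\nu_r\,dW_r\ \overset{\text{law}}{=}\ \int_0^T\nu_t\,dM_t\,,\tag{1.1}$$
*and if not, how close can the two laws be?* The left-hand side can have any centred law of finite variance. If $\Lambda$ almost surely has a non-zero continuous part, a classical construction solves (1.1). We therefore study pure-jump time-changes, in the same filtration as the backward formula.

The *first main result*, Theorem 4.1, treats pure-jump time-changes with $n$ jumps. It determines, up to absolute constants, the worst-case $\mathcal W_1$-error in (1.1) over laws of variance one. This error is of order
$$\Theta(n)=(n/8)^{1/4}\exp\Big(-(n/8)^{1/2}-\tfrac34\,\zeta\,(n/8)^{1/6}\Big),\tag{1.2}$$
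whatever the times and sizes of the jumps. For each fixed law the error is $O(n^{-1/6}\Theta(n))$. This order is exact for every non-degenerate law whose support has an isolated endpoint, such as that of a digital payoff. For the uniform law, and for the law of $\int_0^1W\,dW$, the logarithm of the error is still of order $-\sqrt n$.

The *second main result*, Theorem 4.3, treats pure-jump time-changes with an infinite increasing sequence of jump times, such as gamma and inverse Gaussian subordinators. Here (1.1) has a solution exactly when the left-hand side is zero or both of its tails are bounded below by a Gaussian tail. So some integer-valued laws are reproduced exactly, while no non-degenerate law that is bounded on one side is.

The pathwise approximation of $\int\tilde\nu\,dW$ by integrands that are constant on a grid is the discrete hedging problem. There the error decays polynomially. For a digital payoff, the $L^2$-error has order $n^{-1/4}$ on the uniform grid and $n^{-1/2}$ on the best deterministic grid [GT01, Gei02]. Problem (1.1) is closer to Skorokhod embedding [Sko65, Obl04], with the restriction that the length of each stage of the Brownian motion is fixed before the stage begins. Bartroff [Bar06] studies the overshoot of such multistage sampling for a Brownian motion with positive drift and a distant boundary. We know of no earlier version of the rate (1.2) or of the tail criterion.

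Several ideas in the proofs come from elsewhere. We use Skorokhod's decomposition into two-point laws and the potential functions of Chacon and Walsh [CW76]. Steps proportional to the distance from a boundary go back to the walk on spheres [Mul56]. The square root of that distance is the Lyapunov function for the polarising walks of [CHHL19]. Airy corrections are known for time-inhomogeneous branching Brownian motion [MZ16], and polynomially corrected Airy functions serve as upper and lower barriers for a linear recurrence in [EFW21]. We construct barriers of this kind for a nonlinear Bellman recursion.

Section 2 sets up the framework and reduces the question to walks with Gaussian steps. Section 3 solves a control problem for these walks, up to constants. Section 4 applies this to (1.1) and treats infinitely many jumps. The propositions of Section 2 are proved in the Appendix.

## 2 Framework, enlarged filtration and reduction to Gaussian steps

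Let $(W_r)_{r\ge0}$ be a Brownian motion. Let $(\Lambda_t)_{0\le t\le T}$ be an independent, increasing, right-continuous process with $\Lambda_0=0$ and $\mathbb E\Lambda_T<\infty$. Its continuous part is $\Lambda^c_t=\Lambda_t-\sum_{s\le t}\Delta\Lambda_s$. We call $\Lambda$ *pure-jump* if $\Lambda^c=0$.

### 2.1 Attainable laws

As in [DHKV24], we use the completed filtrations $\mathbb H$ and $\hat{\mathbb H}$ given by
$$\mathcal H_r=\mathcal F^W_r\vee\mathcal F^\Lambda_T,\qquad \hat{\mathcal H}_t=\mathcal H_{\Lambda_t}.$$
Then $W$ is an $\mathbb H$-Brownian motion. By optional sampling, $M=W_\Lambda$ is a square-integrable $\hat{\mathbb H}$-martingale with $\langle M\rangle=\Lambda$. Let $L^2(M)$ be the set of $\hat{\mathbb H}$-predictable $\nu$ with $\mathbb E\int_0^T\nu^2\,d\Lambda<\infty$.

Let $\mathcal P$ be the set of centred laws on $\mathbb R$ with finite variance. The distance $\mathcal W_1$ between two laws is the minimum of $\mathbb E|X-X'|$ over their couplings.

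**Definition 2.1.** A law $\mu\in\mathcal P$ is *attainable* if it is the law of $\int_0^T\nu\,dM$ for some $\nu\in L^2(M)$. We set
$$e_\Lambda(\mu)=\inf_{\nu\in L^2(M)}\mathcal W_1\Big(\mathrm{Law}\Big(\int_0^T\nu\,dM\Big),\mu\Big).$$

The next statement is the construction of Bass [Bas83] in this setting.

**Proposition 2.2.**

i) *If $\Lambda_T>0$ a.s., every $\mu\in\mathcal P$ is the law of $\int_0^{\Lambda_T}\tilde\nu\,dW$ for a square-integrable $\mathbb H$-predictable $\tilde\nu$.*

ii) *If $\Lambda^c_T>0$ a.s., every $\mu\in\mathcal P$ is attainable.*

### 2.2 Walks with Gaussian steps

**Definition 2.3.** A *walk* from $x$ is a process $X_k=x+\sum_{j\le k}\sigma_j\xi_j$ on some filtration $(\mathcal G_k)$. Here $\sigma_k\in L^2(\mathcal G_{k-1})$, and $\xi_k$ is standard normal, $\mathcal G_k$-measurable and independent of $\mathcal G_{k-1}$. The walk is *simple* if each $\sigma_k$ is a Borel function of $\xi_1,\dots,\xi_{k-1}$.

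**Proposition 2.4.**

i) *Let $\nu\in L^2(M)$, let $I=\int\nu\,dM$, and let $\tau$ be an $\mathcal F^\Lambda_T$-measurable time in $(0,T]$. Then $\nu_\tau$ and $I_{\tau-}$ are $\mathcal H_{\Lambda_{\tau-}}$-measurable, and given this sigma-algebra $\Delta M_\tau$ has law $N(0,\Delta\Lambda_\tau)$. In particular, if $\Lambda$ is pure-jump with $n$ jumps, then $I_T$ is the endpoint of an $n$-step walk from $0$.*

ii) *Let $\tau_1<\tau_2<\cdots$ be finitely or infinitely many $\mathcal F^\Lambda_T$-measurable jump times of $\Lambda$. Consider a simple walk from $0$ with the same number of steps and $\sum_k\mathbb E\sigma_k^2<\infty$. Then its final law is attainable.*

A step with $\sigma_k=0$ is called *idle*. It does not move the walk, but $\xi_k$ can be used afterwards to sample from any probability kernel.

For $a\le x\le b$, let $\mu^x_{a,b}$ be the law on $\{a,b\}$ with mean $x$. We use Skorokhod's decomposition; see [Kal02, Lemma 14.4]. If $\mu\neq\delta_x$ has mean $x$, then $\mu=\int\mu^x_{a,b}\,\pi(da,db)$ for the probability measure
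$$\pi(da,db)=\mu(\{x\})\,\delta_{(x,x)}(da,db)+\frac{(b-a)\mathbf 1_{\{a<x<b\}}}{\int(z-x)^+\mu(dz)}\,\mu(da)\mu(db).\tag{2.1}$$
In particular, $\operatorname{Var}\mu=\int(x-a)(b-x)\,d\pi$.

Throughout, $\xi$ is standard normal with density $\varphi$, and $\psi(c)=\mathbb E(c\xi-1)^+$. A step of size $cD$, taken at distance $D$ from a point, has mean overshoot $D\psi(c)$ beyond that point. We have
$$\psi'(c)=\varphi(1/c),\qquad \psi(c)\le c^3\varphi(1/c),\qquad \log\psi(c)\sim-\frac1{2c^2}\quad(c\downarrow0).\tag{2.2}$$

## 3 Reaching the end of an interval with finitely many Gaussian steps

In this section we steer a walk as close as possible to the endpoints of an interval. The following heuristic explains the shape of (1.2); it is not used in the proofs.

A step of size $cD$ at distance $D$ from an endpoint multiplies the mean of $\sqrt D$ by about $1-c^2/8$. It also causes an overshoot of about $De^{-1/(2c^2)}$, which a martingale cannot undo. Balancing these effects gives the exponent $\sqrt{n/8}$. Nearer to the endpoint a larger $c$ is affordable. This acts as a linear potential in $\log(1/D)$ and leads to the Airy equation.

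### 3.1 The barrier functions

We use these standard facts [DLMF, Chapter 9]. The Airy function solves $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$. Its largest zero $-\zeta$ is simple, $0<\mathrm{Ai}<1$ on $(-\zeta,\infty)$, and $\mathrm{Ai}'(x)/\mathrm{Ai}(x)\sim-\sqrt x$ as $x\to\infty$. Define
$$A(y)=\mathrm{Ai}(y-\zeta),\qquad q(y)=y^2-y,\qquad J=2q'A'+q''A,$$
and $B(y)=(y^{-1}+y^{3/2})A(y)$ for $y>0$. On $(0,\infty)$ we have the following properties.

**P.1** $A\le B$. The functions $B$ and $J$ are bounded, and $B$ is bounded away from zero on $(0,\zeta+1]$.

**P.2** $0\le-A\log A\le CB$.

**P.3** There are constants $C_1,y_1$ such that $J\le C_1A\,\mathbf 1_{(0,y_1]}-B$.

For P.3, note that $J/B$ tends to $-2$ at zero and to $-4$ at infinity, while $A$ is positive in between.

Fix a large constant $K\ge2$ and put $L=2KC_1$. For real $m\ge1$ and $D>0$ set
$$\beta=\sqrt{m/8},\qquad h=h(m)=\beta^{-1/3},\qquad y=\frac h2\log\frac1D,\qquad Y=\sqrt{\frac2{Kh}} .$$
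Then $\Theta=\Theta(m)=\beta^{1/2}\exp(-\beta-\frac34\zeta\beta^{1/3})$. Our barriers are built from
$$F_\pm(y)=A(y)\big(1\pm Khq(y)\big),\qquad w^\pm_m(D)=\Theta\sqrt D\,F_\pm(y),\qquad w^0_m(D)=\Theta\sqrt D\,h^3 .$$

We take $m\ge m_0$, where $m_0$ is large and is chosen after $K$. In the one-step estimates, the constants in $C$ and $O(\cdot)$ do not depend on $K$. The symbol $o(\cdot)$ refers to $m\to\infty$ with $K$ fixed, uniformly in the other variables. For large $m$ we have $Y\le h^{-1/2}$ and
$$-\tfrac12\le Khq\le2\ \text{ on }(0,Y],\qquad Khq\le\tfrac12\ \text{ on }(0,y_1],\qquad Khq\ge1\ \text{ on }[Y,\infty).\tag{3.1}$$

For a family $w=(w_m)$, $u\in[0,1]$ and $v\in[0,4]$, put $c=\sqrt{v/(2\beta)}$ and define the normalised increment
$$\mathcal Dw=\frac{16\beta}{\Theta\sqrt D}\Big(\mathbb E\big[w_{m-u}(D(1+c\xi));\,|c\xi|\le\tfrac12\big]-w_m(D)\Big).$$

**Lemma 3.1.** *For $0<y\le Y$,*
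$$\mathcal Dw^\pm=\Big[u\big(1+\tfrac14\zeta h^2\big)-v\big(1+(\zeta-y)h^2\big)\Big]F_\pm\ \pm\ vKh^3J+O\big((u+v)h^3B\big),\tag{3.2}$$
*where all functions are evaluated at $y$. For all $D>0$,*
$$\mathcal Dw^0=h^3\Big[u\big(1+\tfrac14\zeta h^2\big)-v+O(h^3)\Big].\tag{3.3}$$

*Proof.* Let $y'$ be the value of $y$ at some $m'\in[m-1,m]$ and $D'\in[D/2,3D/2]$. Then $|y'-y|\le h$. The factor $1\pm Khq$ and its derivatives are bounded at $y'$, and so is $Khy'q'(y')$.

If $y\le1$, the derivatives of $A$ are bounded at $y'$, and $B(y)$ is bounded below. If $1\le y\le Y$, then $h\sqrt y\le1$. The bound $|A'|\le C\sqrt y\,A$ and the Airy equation then give $|A^{(j)}(y')|\le Cy^{j/2}A(y)$ for $j\le4$. In both cases,
$$h^j|F_\pm^{(j)}(y')|\le CB(y)\quad(0\le j\le4),\qquad |A(y')|+|y'F_\pm'(y')|\le CB(y).\tag{3.4}$$

We first vary $m$. We have
$$\partial_m\log\Theta=-\frac1{16\beta}\Big(1+\tfrac14\zeta h^2-\tfrac12h^3\Big),\qquad \partial_mh=-\frac h{48\beta^2},\qquad\partial_my=-\frac y{48\beta^2}.$$
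With (3.4), this gives
$$w^\pm_{m-u}(D')=\Big(1+\frac u{16\beta}\big(1+\tfrac14\zeta h^2\big)\Big)w^\pm_m(D')+O(u\beta^{-2})\,\Theta\sqrt D\,B(y).$$

Next we vary $D$. By (3.4), the function $z\mapsto w^\pm_m(D(1+z))$ and its first four derivatives are $O(\Theta\sqrt D\,B(y))$ on $|z|\le\frac12$. The odd truncated moments of $c\xi$ vanish. Truncation changes the moments of order zero and two by $O(c^4)$. Taylor's formula therefore yields
$$\mathbb E\big[w^\pm_m(D(1+c\xi));|c\xi|\le\tfrac12\big]=\Theta\sqrt D\Big(F_\pm+\frac{c^2}8\big(h^2F_\pm''-F_\pm\big)+O(c^4B)\Big).$$
Since $F_\pm''=(y-\zeta)F_\pm\pm KhJ$ and $h^3=1/\beta$, the last two displays give (3.2). The same calculation with a constant profile gives (3.3). ∎

We now parametrise the step size. For $0<y\le Y$ and $|r|\le1/h$, let
$$v(y,r)=\Big(1+\big(\tfrac34\zeta-y\big)h^2+rh^3\Big)^{-1}.$$
This tends to one uniformly, so we may assume that it lies in $[\frac12,2]$. For $v=v(y,r)$ and $c^2=v/(2\beta)$, direct calculation gives
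$$1+\tfrac14\zeta h^2-v\big(1+(\zeta-y)h^2\big)=vh^3\big(r+O(1)\big),\tag{3.5}$$
$$D\,e^{-1/(2c^2)}=\beta^{-1/2}\,\Theta\sqrt D\,e^{-r}.\tag{3.6}$$
Finally, $\Theta(m_0+n)$ and $h(m_0+n)$ are comparable to $\Theta(n)$ and $h(n)$ for $n\geq1$, because $\log\Theta$ and $\log h$ have bounded derivatives on $[1,\infty)$.

### 3.2 Construction of a strategy

For an interval $(a,b)$ put $d(z)=\min(z-a,b-z)$. Then $|d(z)|$ is the distance from $z$ to $\{a,b\}$.

**Theorem 3.2.** *Let $n\ge1$, $a<x<b$ and $p=d(x)/(b-a)$. There is a simple $n$-step walk from $x$, depending measurably on $(a,x,b)$, such that $0\le\sigma_k\le d(X_{k-1})^+$ and*
$$\mathbb E|d(X_n)|\le C\,(b-a)\sqrt p\ \Theta(n)\,\min\{1,\ h(n)\log(1/p)\},$$
*where $C$ is an absolute constant.*

*Proof.* By scaling we may take $b-a=2e^{-3}$. For a constant $0<\lambda\le e^{-L}/16$, define
$$\overline V_m(z)=\begin{cases}(w^+_m+w^0_m)(d(z)),&d(z)>0,\\ \lambda|d(z)|,&d(z)\le0.\end{cases}$$
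We claim that for $m\ge m_0+1$ and $D=d(z)>0$ there is $c\le\beta^{-1/2}$ with
$$\mathbb E\,\overline V_{m-1}(z+cD\xi)\le\overline V_m(z).\tag{3.7}$$

By symmetry, assume that $a$ is the nearer endpoint. We split the expectation into three parts.

First, on $\{|c\xi|\le\frac12\}$ the new distance is $D(1+c\xi)$, unless the midpoint is crossed. In that case it is smaller, and both numbers lie in $[\frac12e^{-3},\frac32e^{-3}]$. On this interval,
$$D\,\partial_D\log(w^+_m+w^0_m)=\frac12-\frac1{\log(1/D)}+o(1)>0 .$$
So replacing the new distance by $D(1+c\xi)$ gives an upper bound.

Second, if $|c\xi|>\frac12$ and the new point is in $(a,b)$, then $\overline V_{m-1}\le C\Theta\sqrt{D(1+|c\xi|)}$. This event contributes at most $C\Theta\sqrt D\,e^{-\beta/16}$.

Third, leaving $(a,b)$ contributes at most $2\lambda D\psi(c)\le\lambda\beta^{-3/2}De^{-1/(2c^2)}$.

Hence (3.7) follows once we show that
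$$\mathcal Dw^++\mathcal Dw^0+o(h^5)+\frac{16\lambda\,De^{-1/(2c^2)}}{\beta^{1/2}\,\Theta\sqrt D}\le0,\qquad\text{with }u=1.\tag{3.8}$$

*Case $y\le Y$.* Choose $v=v(y,r)$ with $r=-\log A(y)-L$. Since $\frac32h\le y\le h^{-1/2}$, we have $rh=o(1)$. By (3.1), $A/2\le F_+\le3A$. Thus P.2 gives $rF_+\le CB-KC_1A$. By (3.2), (3.5) and P.3,
$$\mathcal Dw^+=vh^3\big[rF_++KJ+O(B)\big]\le vh^3(C-K)B .$$
By (3.6), the last term of (3.8) equals $16\lambda e^Lh^3A\le h^3B$. By (3.3) and (3.5),
$$\mathcal Dw^0+o(h^5)=vh^5\big(\zeta-y+o(1)\big).$$
This is negative if $y\ge\zeta+1$. Otherwise it is at most $h^3B$, by P.1. So (3.8) holds if $K$ is large enough.

*Case $y>Y$.* Choose $v=v(\zeta+1,0)$. Then $\mathcal Dw^0=-(1+o(1))h^5$. Since $A$ decays faster than any power, $\mathcal Dw^+\le o(h^5)$. The last term of (3.8) equals $16\lambda h^3e^{(\zeta+1-y)/h}=o(h^5)$. So (3.8) holds again.

The choice of $m_0$ did not depend on $\lambda$. We may therefore decrease $\lambda$ until $w^0_{m_0}(D)\ge\lambda D$ for all $D\le1$. Then $\overline V_{m_0}\ge\lambda|d|$.

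Use the steps from (3.7) inside $(a,b)$ and idle steps outside. Then $\overline V_{m_0+n-k}(X_k)$ is a supermartingale, and
$$\lambda\,\mathbb E|d(X_n)|\le\overline V_{m_0+n}(x).$$
The statement follows because $d(x)=2e^{-3}p$ and $F_+(y)+h^3\le C\min(1,y)$ for $y\ge\frac32h$. ∎

### 3.3 A lower bound for all strategies

We now place the endpoint at $0$ and consider the cost $g(D)=|D|\,\mathbf 1_{\{D<1\}}$.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ with the following property. For every $n\ge1$, every $n$-step walk $(D_k)$ and every stopping time $\tau\le n$,*
$$\mathbb E\,g(D_n)\ge c_0\,h(n)\,\Theta(n)\ \mathbb E\Big[\sqrt{D_\tau}\,\log\frac1{D_\tau};\ e^{-1/h(n)}\le D_\tau<1\Big].$$

*Proof.* For a small constant $\lambda\in(0,1]$, define the continuous function
$$\underline V_m(D)=\begin{cases}|D|,&D\le0,\\ \lambda\max\{w^-_m(D),0\},&0<D<1,\\0,&D\ge1.\end{cases}$$
For $1\le D\le\frac32$ we have $A(y)\le0$ and $w^-_m(D)\le0$. Hence $\underline V_m\ge\lambda w^-_m$ on $(0,\frac32]$.

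If $0<D<1$ and $w_m^-(D)>0$, then $y<Y$ by (3.1). Consequently $D^{-1/2}=e^{y/h}\le e^{\sqrt\beta}$, and
$$w^-_m(D)\le2\Theta e^{\sqrt\beta}D\le e^{-2\beta/3}D.\tag{3.9}$$
In particular, $\underline V_m\le g$ for all $m\ge m_0$.

We claim that for all $m\ge m_0+1$, $D\in\mathbb R$ and $\sigma\ge0$ there is $u\in[0,1]$ with
$$\mathbb E\,\underline V_{m-u}(D+\sigma\xi)\ge\underline V_m(D).\tag{3.10}$$
For $D\le0$ this is Jensen's inequality, since $\underline V_m$ dominates the negative part. If $\underline V_m(D)=0$, there is nothing to prove. So assume $0<y<Y$ and $F_-(y)>0$, and put $c=\sigma/D$. Then
$$\mathbb E\,\underline V_{m-u}(D(1+c\xi))\ge\lambda\,\mathbb E\big[w^-_{m-u}(D(1+c\xi));|c\xi|\le\tfrac12\big]+D\psi(c).\tag{3.11}$$
By (3.1) and P.3, we have $LF_--KJ\ge KB$. Let $v_*=v(y,L)$ and $c_*^2=v_*/(2\beta)$.

*Case $c^2\le c_*^2$.* Take $u=c^2/c_*^2$, so that $v=uv_*$. By (3.2) and (3.5),
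$$\mathcal Dw^-=uv_*h^3\big[LF_--KJ+O(B)\big]\ge uv_*h^3(K-C)B\ge0$$
for large $K$. Now (3.10) follows from (3.11).

*Case $c_*^2<c^2\le2c_*^2$.* Take $u=1$. The explicit part of (3.2) is affine in $v$, with bounded slope by P.1. Its value at $v_*$ is at least $v_*h^3(K-C)B$, which dominates the remainder in (3.2) for large $K$. Thus $\mathcal Dw^-\ge-C(v-v_*)$. The first term on the right of (3.11) is therefore at least
$$\lambda w^-_m(D)-C\lambda\,\Theta\sqrt D\,(c^2-c_*^2).$$
The derivative of $\psi$ w.r.t. $c^2$ is $\varphi(1/c)/(2c)$, which increases on $(0,1]$. By (3.6) and $c_*\le\beta^{-1/2}$,
$$D\psi(c)\ge(c^2-c_*^2)\,\frac{D\varphi(1/c_*)}{2c_*}\ge\tfrac16e^{-L}\,\Theta\sqrt D\,(c^2-c_*^2).$$
So (3.10) holds if $\lambda\le e^{-L}/(6C)$.

*Case $c^2>2c_*^2$.* By (2.2), $\psi(c)\ge e^{-(1+o(1))\beta/2}$. Then (3.9) shows that the overshoot $D\psi(c)$ alone exceeds $\underline V_m(D)$. This proves the claim.

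Define the Borel functions $G_j=\sup_{m\ge m_0+j}\underline V_m$. They satisfy $0\le G_{j+1}\le G_j\le g$. By (3.10),
$$\mathbb E\,G_j(D+\sigma\xi)\ge G_{j+1}(D)\qquad\text{for all }D,\sigma\in\mathbb R .$$
Thus $G_{n-k}(D_k)$ is a submartingale, and
$$\mathbb E\,g(D_n)\ge\mathbb E\,G_{n-\tau}(D_\tau)\ge\mathbb E\,\underline V_{m_0+n}(D_\tau).$$
For $m=m_0+n$ and $e^{-1/h(n)}\le D<1$, we have $0<y\le\frac12$. There $q\le0$, so $F_-(y)\ge A(y)\ge y/C$. The statement follows. ∎

## 4 Application to the change of variable formula in law

### 4.1 Time-changes with finitely many jumps

**Theorem 4.1.** *Let $\Lambda$ be pure-jump with exactly $n\ge2$ jumps a.s., and let $\Theta(n)$ be as in (1.2).*

i) *There is an absolute constant $C$ such that*
$$C^{-1}\,\Theta(n)\le\sup_{\mu\in\mathcal P,\ \operatorname{Var}\mu=1}e_\Lambda(\mu)\le C\,\Theta(n).$$

ii) *For every $\mu\in\mathcal P$ we have $e_\Lambda(\mu)\le C_\mu n^{-1/6}\Theta(n)$. Suppose that $\mu\ne\delta_0$ and that its support has a largest or a smallest point which is isolated. Then also $e_\Lambda(\mu)\ge C_\mu^{-1}n^{-1/6}\Theta(n)$ for $n\ge n_\mu$.*

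iii) *Suppose that $\mu\in\mathcal P\setminus\{\delta_0\}$ and that its support has a largest or a smallest point $b$. Assume $\mu([b-t,b+t])\ge t^\alpha$ for some $\alpha\ge1$ and all small $t>0$. Then $e_\Lambda(\mu)\ge e^{-C_\mu\sqrt n}$ for $n\ge n_\mu$.*

*The constants $C_\mu$ and $n_\mu$ depend only on $\mu$.*

For the lower bounds in ii) and iii), we need to know that an accurate walk approaches the endpoint without jumping over the intermediate distances.

**Lemma 4.2.** *Let $\mu$ be supported in $(-\infty,b]$, and let $X$ be an $n$-step walk from $0$ with $\mathcal W_1(\mathrm{Law}(X_n),\mu)\le\varepsilon$. Fix $0<t<b/2$ and $\bar c>0$. Put $D_k=b-X_k$, and let $\tau$ be the first $k$ with $D_k\le2t$. Let $G$ be the event that $\tau\le n$ and that*
$$|\sigma_k|\le\bar c\,D_{k-1}\quad\text{and}\quad\bar c\,|\xi_k|\le\tfrac12\qquad\text{for all }k\le\tau .$$
*Then $t<D_\tau\le2t$ on $G$, and*
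$$\mathbb P(G)\ge\mu([b-t,b])-\frac\varepsilon t-\frac{n\varepsilon}{2t\,\psi(\bar c)}-2n\,e^{-1/(8\bar c^2)}.$$

*Proof.* On $G$ we have $D_\tau\ge D_{\tau-1}/2>t$. An optimal coupling and Markov's inequality give $\mathbb P(\tau\le n)\ge\mu([b-t,b])-\varepsilon/t$.

The process $(X_k-b)^+$ is a submartingale, so for every $k$,
$$2t\,\psi(\bar c)\ \mathbb P\big(D_{k-1}>2t,\ |\sigma_k|>\bar cD_{k-1}\big)\le\mathbb E(X_k-b)^+\le\mathbb E(X_n-b)^+\le\varepsilon .$$
A union bound over $k$ and the Gaussian tail bound finish the proof. ∎

*Proof of Theorem 4.1.* By Proposition 2.4, it suffices to construct simple walks for the upper bounds and to treat arbitrary walks for the lower bounds.

*Upper bounds.* Let $\mu\ne\delta_0$. Use an idle first step to sample $(a,b)$ from (2.1) with $x=0$. If $a<0<b$, use the remaining $n-1$ steps as in Theorem 3.2. Otherwise stay at zero. The walk is square-integrable, because $d(0)^2\le|a|b$ and $d(X_k)^+\le d(X_{k-1})^+(1+|\xi_k|)$.

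Condition on $(a,b)$, and round $X_n$ to the nearer point of $\{a,b\}$. This costs $\mathbb E|d(X_n)|$ in $\mathcal W_1$ and changes the mean by at most the same amount. The distance between two laws on $\{a,b\}$ is the absolute difference of their means. So the conditional law of $X_n$ is within $2\mathbb E|d(X_n)|$ of $\mu^0_{a,b}$.

Since $(b-a)\sqrt p\le\sqrt{2|a|b}$, mixing over $(a,b)$ gives
$$e_\Lambda(\mu)\le C\,\Theta(n)\int_{\{a<b\}}\sqrt{|a|b}\ \min\{1,h(n)\log(1/p)\}\,\pi(da,db).$$
The integral is at most $\sqrt{\operatorname{Var}\mu}$. This proves the upper bound in i).

For ii), note that $\log(1/p)\le\log2+\big|\log|a|\big|+|\log b|$, and that
$$|z|^{1/2}(1+|z|)\big(1+\big|\log|z|\big|\big)\le C(1+z^2).$$
By (2.1), it follows that $\int_{\{a<b\}}\sqrt{|a|b}\,\log(1/p)\,d\pi<\infty$. As $h(n)=(n/8)^{-1/6}$, the upper bound in ii) follows.

*Lower bound in i).* Let $D_0=e^{-1/h(n)}$, and consider the law on $\{0,2\}$ with mean $D_0$. Its variance is at most $2D_0$, and the distance to its support dominates $g$. By Theorem 3.3 with $\tau=0$, the final law of every $n$-step walk from $D_0$ is at distance at least $c_0\Theta(n)\sqrt{D_0}$ from it. Centring and rescaling to variance one gives the bound.

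*Lower bound in ii).* After a reflection and a rescaling, we may assume that the largest point $b$ of the support satisfies $b\ge1$, $\mu(\{b\})>0$ and $\mu((b-2,b))=0$. Let $X$ be a walk from $0$, and put $\varepsilon=\mathcal W_1(\mathrm{Law}(X_n),\mu)$. We may assume $\varepsilon\le\Theta(n)$.

Apply Lemma 4.2 with $t=\frac14$ and $\bar c=n^{-1/8}$. The three subtracted terms tend to zero. Hence, for large $n$,
$$\mathbb P\big(\tfrac14<D_{\tau\wedge n}\le\tfrac12\big)\ge\tfrac12\,\mu(\{b\}).$$
The distance from $X_n$ to the support of $\mu$ is at least $g(D_n)$. Theorem 3.3 now gives $\varepsilon\ge\mathbb Eg(D_n)\ge C_\mu^{-1}h(n)\Theta(n)$.

*Proof of iii).* We may assume that $b$ is the largest point. Suppose that a walk has error at most $e^{-s}$, where $s\ge\sqrt n$. Apply Lemma 4.2 with $t=e^{-s/(10\alpha)}$ and $\bar c^2=1/s$. The subtracted terms are $o(t^\alpha)$, so $\mathbb P(G)\ge t^\alpha/2$ for large $n$.

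Put $\gamma_k=\sigma_k/D_{k-1}$ if $k\le\tau$ and $|\sigma_k|\le\bar cD_{k-1}$, and $\gamma_k=0$ otherwise. Let
$$Z=\prod_{k\le n}\big(1-\gamma_k\xi_k\mathbf 1_{\{\bar c|\xi_k|\le1/2\}}\big)^{-2\alpha}.$$
By symmetry and Taylor's formula, each factor has conditional mean at most $1+C_\alpha/s$. On $G$ we have $Z=(b/D_\tau)^{2\alpha}$. Therefore
$$\tfrac12t^\alpha\Big(\frac b{2t}\Big)^{2\alpha}\le\mathbb EZ\le e^{C_\alpha n/s}.$$
Taking logarithms gives $s/10\le C_\alpha n/s+C_\mu$. Thus $s$ is at most a constant multiple of $\sqrt n$. ∎

### 4.2 Time-changes with infinitely many jumps

With infinitely many steps, an overshoot need not be an error. It can become part of the tails of the target law, provided that these are heavy enough.

**Theorem 4.3.** *Let $\Lambda$ be pure-jump, and suppose that it has an infinite sequence $\tau_1<\tau_2<\cdots$ of $\mathcal F^\Lambda_T$-measurable jump times. Then $\mu\in\mathcal P\setminus\{\delta_0\}$ is attainable if and only if, for some $\gamma>0$,*
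$$\min\big\{\mu((z,\infty)),\ \mu((-\infty,-z))\big\}\ge\gamma\,e^{-z^2/\gamma}\qquad\text{for all }z\ge0.\tag{4.1}$$

*Proof. Necessity.* Let $I=\int\nu\,dM$ have terminal law $\mu$. Then
$$\mathbb E\sum_t\nu_t^2\,\Delta\Lambda_t=\operatorname{Var}\mu>0 .$$
The jumps of $\Lambda$ are exhausted by countably many $\mathcal F^\Lambda_T$-measurable times. So there are such a time $\tau$ and a number $\eta>0$ with
$$\mathbb P\big(|I_{\tau-}|\le1/\eta,\ \nu_\tau^2\Delta\Lambda_\tau\ge\eta^2\big)\ge\eta .$$
By the Cauchy–Schwarz inequality, Jensen's inequality and Proposition 2.4 i), for $z\ge0$,
$$\sqrt{\operatorname{Var}\mu\cdot\mu((z,\infty))}\ge\mathbb E(I_T-z)^+\ge\mathbb E(I_\tau-z)^+\ge\eta\,\mathbb P\big(\eta\xi>z+1+1/\eta\big).$$
The same argument applies to $-I$. This gives (4.1).

*Sufficiency.* For $\rho\in\mathcal P$, let $U_\rho(z)=\int|x-z|\,\rho(dx)$. This function determines $\rho$, and
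$$\int(U_\mu-U_\rho)\,dz=\operatorname{Var}\mu-\operatorname{Var}\rho=:\Delta(\rho).$$
Call $\rho$ *good* if $U_\mu(z)-U_\rho(z)\ge\gamma e^{-z^2/\gamma}$ on $\mathbb R$ for some $\gamma>0$, which may depend on $\rho$. By (4.1), $\delta_0$ is good.

We show that a simple walk whose current position $X$ has a good law $\rho$ can be continued, in finitely many steps, to a position $X'$ whose law $\rho'$ is good and satisfies $\Delta(\rho')\le\frac34\Delta(\rho)$.

Since $U_\rho\le U_\mu$, Strassen's theorem [Str65] gives a kernel $(\mu_x)$ such that $\mu_x$ has mean $x$ and $\mu=\int\mu_x\,\rho(dx)$. Apply (2.1) to this kernel. One idle step then produces an independent fair coin and random points $a\le X\le b$ with
$$\mu=\mathbb E\,\mu^X_{a,b},\qquad\mathbb E(X-a)(b-X)=\Delta(\rho).$$
Let $E$ be the event that the coin shows heads and $-R\le a<b\le R$. Choose $R$ so large that $\mathbb E[(X-a)(b-X);E]\ge\frac38\Delta(\rho)$.

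For small $c>0$, take $N=\lceil c^{-3}\rceil$ further steps. On $E$, a step from position $x$ has size $c\,d(x)^+$. Off $E$, all steps are idle. Let $X'$ be the final position.

For small $c$ we have $\mathbb E\sqrt{(1+c\xi)^+}\le1-c^2/9$. Hence
$$\mathbb E\big[\sqrt{d(X')^+};E\big]\le\sqrt R\,(1-c^2/9)^N\longrightarrow0\qquad(c\to0).$$
On $E$ we have $(X'-a)(b-X')\le2R^{3/2}\sqrt{d(X')^+}$. By the martingale property, for small $c$,
$$\mathbb E(X'-X)^2=\mathbb E\big[(X-a)(b-X)-(X'-a)(b-X');E\big]\ge\tfrac14\Delta(\rho).$$
This proves $\Delta(\rho')\le\frac34\Delta(\rho)$.

It remains to check that $\rho'$ is good. Let $\chi_z$ be the affine function that agrees with $|\cdot-z|$ at $a$ and $b$, taken constant if $a=b$. Then $\chi_z(X)\ge|X-z|$ and $\mathbb E\chi_z(X)=U_\mu(z)$. For $a<b$ and all $x$,
$$|x-z|\le\chi_z(x)+2\big(x-(z\vee b)\big)^+\mathbf 1_{\{z>a\}}+2\big((z\wedge a)-x\big)^+\mathbf 1_{\{z<b\}}.\tag{4.2}$$

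The walk stops moving once it leaves $(a,b)$. On $E$, a step from $x\in(a,b)$ has size $\sigma\le\min\{c(b-x),cR\}$, and so
$$\frac{(z\vee b)-x}\sigma\ge\frac1c+\frac{(z-R)^+}{cR}.$$
The symmetric bound holds at the left end. Insert $X'$ in (4.2), and use $\mathbb E(\xi-t)^+\le e^{-t^2/2}$ for each of the $N$ steps. Because $E$ requires heads, we obtain
$$U_{\rho'}(z)-U_\rho(z)\le\tfrac12\big(U_\mu(z)-U_\rho(z)\big)+4NcR\,\exp\Big(-\frac1{2c^2}-\frac{((|z|-R)^+)^2}{2c^2R^2}\Big).$$
For small $c$, the last term is at most $\frac14\gamma e^{-z^2/\gamma}$ for all $z$. Thus $U_\mu-U_{\rho'}\ge\frac14(U_\mu-U_\rho)$, and $\rho'$ is good.

Iterating from $\delta_0$ gives an infinite simple walk with $\sum_k\mathbb E\sigma_k^2=\operatorname{Var}\mu$. It converges in $L^2$. Its limit law $\rho_\infty$ satisfies $U_{\rho_\infty}\le U_\mu$ and $\Delta(\rho_\infty)=0$, so $\rho_\infty=\mu$. Proposition 2.4 ii) completes the proof. ∎

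For example, if $\Lambda$ is a gamma subordinator, the law of the difference of two independent Poisson variables with the same mean is attainable. A centred lognormal law is not.

**Conclusion.** For pure-jump time-changes, the backward change of variable formula holds in law up to an error whose worst-case order is (1.2) when there are $n$ jumps. With an infinite increasing sequence of jumps, it holds exactly for the zero integral and for the laws satisfying (4.1).

The lower bounds and the necessity of (4.1) also apply to integrands that observe only the past of $M$ and $\Lambda$. Our constructions belong to that smaller class when $\Lambda$ is deterministic. In general they use the time and size of each jump of $\Lambda$ in advance, and we do not treat the case where these are unknown. We also leave open the constant in front of $\sqrt n$ for laws with a density, such as the uniform law.

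## Appendix

**Proof of Proposition 2.2.** Choose a Borel function $f$ such that $f(\xi)$ has law $\mu$, and put $u(s,x)=\mathbb Ef(x+\sqrt{1-s}\,\xi)$. Let $N$ be a continuous martingale from $0$ with total quadratic variation one. By the Dambis–Dubins–Schwarz theorem, its terminal value $N_\infty$ is standard normal. Itô's formula up to the time at which $\langle N\rangle=s<1$, followed by $L^2$-convergence as $s\uparrow1$, gives
$$f(N_\infty)=\int\partial_xu(\langle N\rangle,N)\,\mathbf 1_{\{\langle N\rangle<1\}}\,dN,$$
with a square-integrable integrand.

For i), take $N=W_{\cdot\wedge\Lambda_T}/\sqrt{\Lambda_T}$.

For ii), note that $\Lambda$ is $\hat{\mathbb H}$-predictable, since its whole path is $\hat{\mathcal H}_0$-measurable. Moreover, $M$ jumps only when $\Lambda$ does. Thus $\int\mathbf 1_{\{\Delta\Lambda=0\}}\,dM$ is a continuous martingale with quadratic variation $\Lambda^c$. Divide it by $\sqrt{\Lambda^c_T}$ to obtain $N$. ∎

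**Proof of Proposition 2.4.** i) The time $\tau$ is $\hat{\mathcal H}_0$-measurable, hence predictable. The variables $\nu_\tau$ and $I_{\tau-}$ are $\hat{\mathcal H}_{\tau-}$-measurable. This sigma-algebra is generated by $\mathcal H_0$ and the sets $E\cap\{t<\tau\}$ with $E\in\mathcal H_{\Lambda_t}$. The event $\{t<\tau\}$ belongs to $\mathcal H_0$, and on it $\Lambda_t\le\Lambda_{\tau-}$. Therefore $\hat{\mathcal H}_{\tau-}\subseteq\mathcal H_{\Lambda_{\tau-}}$.

The conditional law of $\Delta M_\tau=W_{\Lambda_\tau}-W_{\Lambda_{\tau-}}$ follows from the strong Markov property, as $\Delta\Lambda_\tau$ is $\mathcal H_0$-measurable. For a pure-jump time-change with jump times $\tau_1<\dots<\tau_n$, put $\tau_0=0$ and take
$$\mathcal G_k=\mathcal H_{\Lambda_{\tau_k}},\qquad\xi_k=\frac{\Delta M_{\tau_k}}{\sqrt{\Delta\Lambda_{\tau_k}}},\qquad\sigma_k=\nu_{\tau_k}\sqrt{\Delta\Lambda_{\tau_k}} .$$

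ii) Define $\xi_k$ by the same formula. The variables $\xi_1,\dots,\xi_{k-1}$ are $\hat{\mathcal H}_{\tau_k-}$-measurable, so by i) the $\xi_k$ are independent and standard normal. Realise the given simple walk on this sequence, and set
$$\nu_t=\sum_k\frac{\sigma_k}{\sqrt{\Delta\Lambda_{\tau_k}}}\,\mathbf 1_{\{t=\tau_k\}} .$$
This process is $\hat{\mathbb H}$-predictable. It satisfies $\mathbb E\int_0^T\nu^2\,d\Lambda=\sum_k\mathbb E\sigma_k^2<\infty$ and $\int_0^T\nu\,dM=\sum_k\sigma_k\xi_k$. ∎
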